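# The Length of Eigenspace Paths on the Grassmann and Stiefel Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** As a symmetric matrix moves along a line $A+tB$, its principal $p$-dimensional invariant subspace traces a path on the Grassmann manifold. We ask how long this path can be. We first prove a pointwise inequality in which no eigenvalue gap appears: the speeds of all the eigenvectors add up to at most the sum of the Poisson kernels of the complex parameter values where eigenvalues coalesce. It follows that for $n$-by-$n$ matrices with $B$ of rank $r$, the path has length at most $\frac{\pi}{4}r(2n-r-1)$. This bound is the exact supremum whenever $r\le 2\min(p,n-p)$, and it is within a factor of five of the supremum in all cases. In particular, the worst case is $(n-1)\pi/2$ for a rank one update and any $p$, and it is $n(n-1)\pi/4$ for an arbitrary line and $p=\lfloor n/2\rfloor$. We give consequences for perturbation theory and subspace tracking.

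**Key words.** Grassmann manifold, Stiefel manifold, invariant subspace, principal angles, exceptional point, subspace tracking, arrowhead matrix

**AMS subject classifications.** 15A18, 15A22, 31A05, 47A55, 65F15

## 1. Introduction

Many computations follow an invariant subspace of a matrix that changes with time. Edelman, Arias, and Smith [9] treat such a subspace as a point on the Grassmann manifold, measure its displacement by arc length, and discuss tracking it through low rank updates. They also explain the sensitivity of eigenvectors with a picture. For a traceless symmetric 2-by-2 matrix, the eigendecomposition is the passage to polar coordinates, and a double eigenvalue is the origin [9, §4.2].

The picture contains a second piece of information. The polar angle may change arbitrarily fast along a line that passes near the origin, but its total change is never more than $\pi$. Thus a 2-by-2 eigenvector, however ill-conditioned, makes at most a quarter turn along a line. This suggests our question: *How far can an invariant subspace travel while an $n$-by-$n$ matrix moves along a straight line?*

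Standard perturbation theory does not answer this, because its bounds grow without limit as the eigenvalue gap closes. The answer is governed by the number

$$
N(n,r)=\binom n2-\binom{n-r}2=\frac{r(2n-r-1)}2,
$$

where $r$ bounds the rank of the direction $B$. Subtracting a multiple of the identity from $B$ changes no eigenvector, so we always take $1\le r\le n-1$, and $r=n-1$ covers every line.

Our results are the following.

1. **A pointwise bound on the speed of eigenvectors** (Theorem 2.2). Let $z_1,\dots,z_m$ be the zeros, in the upper half-plane, of the discriminant of a Hermitian matrix polynomial. Then its unit eigenvectors satisfy
$$
\sum_{i=1}^n\|\dot v_i(t)\|\le\sum_{k=1}^m\frac{\operatorname{Im}z_k}{|t-z_k|^2}.
$$
Each $z_k$ plays the part of the origin in the polar picture.

2. **A bound on length** (Corollary 2.4). Along $A+tB$, the principal subspace travels at most $N(n,r)\pi/2$ on the Grassmann manifold. The same bound holds for the matrix of eigenvectors on the Stiefel manifold with its canonical metric.

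3. **The exact worst case** (Theorem 3.2). If $r\le2\min(p,n-p)$, then one principal subspace can make all $N(n,r)$ quarter turns. For the other values of $r$ it can make at least a fifth of them (Theorem 3.4); there we do not determine the best constant.

The upper bounds are derived in §2 and the extremal examples are built in §3. Applications and earlier work are discussed together in §4, once the notation is available.

## 2. Speeds, Lengths, and Exceptional Points

Throughout this section $H(t)$ is an $n$-by-$n$ matrix polynomial with real symmetric or complex Hermitian coefficients. We define the lengths in §2.1 and work out the smallest case in §2.2. The pointwise bound is proved in §2.3 and integrated in §2.4.

### 2.1. Paths on the Grassmann and Stiefel Manifolds

For real $t$, let $\lambda_1(t)\ge\dots\ge\lambda_n(t)$ be the eigenvalues of $H(t)$. Fix a *level* $p$ with $1\le p\le n-1$. We call $t$ *regular* if $\lambda_p(t)>\lambda_{p+1}(t)$. The eigenvectors for the $p$ largest eigenvalues then span a well-defined point $\mathcal Y_p(t)$ of the Grassmann manifold $G_{n,p}$.

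Let $\theta(\mathcal Y,\mathcal Z)$ be the vector of principal angles between two subspaces. For $1\le\nu\le\infty$, the quantity $\|\theta\|_\nu$ is a metric [14], and $\nu=2$ gives arc length. The length of the path over an interval $I$ is

$$
L_p(H;I)=\sup\sum_j\big\|\theta\big(\mathcal Y_p(t_{j-1}),\mathcal Y_p(t_j)\big)\big\|_2,\tag{2.1}
$$

where the supremum is over finite increasing sequences of regular points of $I$. (The length is zero if there are none.) This definition includes any jumps at eigenvalue crossings. Our upper bounds will be proved for $\nu=1$ and our lower bounds for $\nu=\infty$, so the choice of norm in (2.1) does not affect the results.

The discriminant
$$
D(z)=\prod_{i<j}\big(\lambda_i(z)-\lambda_j(z)\big)^2
$$
is a polynomial in the complex variable $z$ with real coefficients. When $D\not\equiv0$, its zeros are called *exceptional points* [13]. We count them with multiplicity.

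Two facts let us avoid crossings when convenient. First, at a regular point $\mathcal Y_p(t)$ depends continuously on $H$, and hence so does each sum in (2.1). Second, for almost every constant Hermitian $E$, or real symmetric $E$ in the real case, $H+E$ has no real exceptional point. Indeed, the matrices with a multiple eigenvalue form a semialgebraic set $\Sigma$ of codimension at least two, so the set $\{X-H(t):X\in\Sigma,\ t\in\mathbf R\}$ has codimension at least one.

Near a real $t$ with $D(t)\ne0$, choose smooth unit eigenvectors $v_i$ with $v_i^*\dot v_i=0$. Put

$$
Q=(v_1,\dots,v_n),\qquad \Omega=Q^*\dot Q=\begin{pmatrix}\Omega_{11}&-\Omega_{21}^*\\ \Omega_{21}&\Omega_{22}\end{pmatrix},\qquad \rho_i=\|\dot v_i\|,
$$

where $\Omega_{11}$ is $p$-by-$p$. The matrix $\Omega$ is skew-Hermitian with zero diagonal, and $\rho_i$ is the norm of its $i$th column.

To first order, the principal angles between $\mathcal Y_p(t)$ and $\mathcal Y_p(t+h)$ are $|h|$ times the singular values of $\Omega_{21}$. The speed on $G_{n,p}$ is therefore $\|\Omega_{21}\|_F$ for $\nu=2$, and it is the nuclear norm $\|\Omega_{21}\|_*$ for $\nu=1$. The matrix $Y=(v_1,\dots,v_p)$ moves on the Stiefel manifold $V_{n,p}$. Its speed in the canonical metric [9, §2.4] is

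$$
\|\dot Y\|_c=\Big(\tfrac12\|\Omega_{11}\|_F^2+\|\Omega_{21}\|_F^2\Big)^{1/2}=\Big(\sum_{i\le p,\ j>i}|\Omega_{ji}|^2\Big)^{1/2}.\tag{2.2}
$$

**Lemma 2.1.** *Both $\|\Omega_{21}\|_*$ and $\|\dot Y\|_c$ are at most $\frac12\sum_i\rho_i$.*

*Proof.* The nuclear norm of a matrix is at most the sum of its column norms, and also at most the sum of its row norms. Hence $\|\Omega_{21}\|_*$ is bounded by both $\sum_{i\le p}\rho_i$ and $\sum_{i>p}\rho_i$, and so by their average.

Next let $R=\sum_i\rho_i$. Since $\rho_i\le\sum_{j\ne i}|\Omega_{ij}|\le\sum_{j\ne i}\rho_j$, every $\rho_i$ is at most $R/2$. Thus $\|\dot Y\|_c^2\le\frac12\sum_i\rho_i^2\le R^2/4$. ∎

### 2.2. The 2-by-2 Case

Let
$$
H(t)=\begin{pmatrix}x&y\\ y&-x\end{pmatrix},\qquad x+iy=\alpha(t-z_1),
$$
where $\alpha\ne0$ and $\operatorname{Im}z_1>0$. The discriminant is $4|\alpha|^2(t-z_1)(t-\bar z_1)$, so $z_1$ is an exceptional point. Each eigenvector turns at half the rate of the polar angle $\arg(x+iy)$. Therefore

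$$
\rho_1+\rho_2=\frac{d}{dt}\arg(t-z_1)=\frac{\operatorname{Im}z_1}{|t-z_1|^2}.\tag{2.3}
$$

The right side is the angular velocity of the real point $t$ as seen from $z_1$.

### 2.3. The Speed of the Eigenvectors

A larger matrix has many exceptional points, and in general it does not decouple into 2-by-2 problems. Nevertheless, adding the contributions (2.3) always gives an upper bound.

**Theorem 2.2.** *Suppose that $D\not\equiv0$, and let $z_1,\dots,z_m$ be the exceptional points in the open upper half-plane. At every real $t$ with $D(t)\ne0$,*

$$
\sum_{i=1}^n\rho_i(t)\le\sum_{k=1}^m\frac{\operatorname{Im}z_k}{|t-z_k|^2}.\tag{2.4}
$$

The proof uses the reflections associated with the eigenvectors. They have norm one on the real axis, and their norms grow off the axis at the rates $2\rho_i$. The maximum principle limits this growth.

*Proof.* For complex $z$ with $D(z)\neq0$, let $P_1(z),\dots,P_n(z)$ be the spectral projectors of $H(z)$. Set

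$$
S_i=2P_i-I,\qquad u(z)=\sum_{i=1}^n\log\|S_i(z)\|_2 .
$$

The sum does not depend on the numbering of the eigenvalues. Locally each $S_i$ is holomorphic, and $\log\|S_i\|_2$ is the supremum of $\log|x^*S_iy|$ over unit vectors $x,y$. Hence $u$ is continuous and subharmonic away from the exceptional points. It vanishes at the nonexceptional real points, where each $S_i$ is unitary.

*Growth of $u$.* Let $\chi(\lambda)=\det(\lambda I-H(z))$. Then $\chi'(\lambda_i)P_i=\operatorname{adj}(\lambda_iI-H)$ and $\prod_i|\chi'(\lambda_i)|=|D|$. Since $|\lambda_i|\le\|H(z)\|_2$, there are constants $C,M$ such that

$$
e^{u(z)}|D(z)|=\prod_i\big\|2\operatorname{adj}(\lambda_iI-H)-\chi'(\lambda_i)I\big\|_2\le C(1+|z|)^M.\tag{2.5}
$$

In the upper half-plane define

$$
\Phi(z)=\prod_{k=1}^m\frac{z-z_k}{z-\bar z_k},\qquad U=u+\log|\Phi|.
$$

The zeros of $D$ are the $z_k$, their conjugates, and possibly some real points $x_1,\dots,x_l$. The factors $z-z_k$ cancel in $\Phi/D$, and $|z-\bar z_k|\ge\operatorname{Im}z_k$. Thus (2.5) gives

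$$
U(z)\le C'+M\log(1+|z|)+\sum_{j=1}^l\log\frac1{|z-x_j|}.\tag{2.6}
$$

In particular, $U$ is bounded above near each $z_k$. A subharmonic function that is bounded above near an isolated singularity extends subharmonically across it [15, §3.6]. So $U$ is subharmonic in the whole upper half-plane.

*The maximum principle.* Using principal square roots, put
$$
h(z)=\operatorname{Re}\,(-iz)^{1/2}+\sum_{j=1}^l\operatorname{Re}\,\big(-i(z-x_j)\big)^{-1/2}.
$$
This function is harmonic in the upper half-plane, and each real part is at least $1/\sqrt2$ times the corresponding modulus. Let $\eta>0$. By (2.6), $U-\eta h$ tends to $-\infty$ at each $x_j$ and at infinity. At every other real point its upper limit is at most zero. The maximum principle gives $U\le\eta h$. Letting $\eta\to0$, we obtain

$$
u(z)\le-\log|\Phi(z)|\qquad(\operatorname{Im}z>0,\ D(z)\ne0).\tag{2.7}
$$

*Differentiation at the boundary.* At the real point $t$ we have $S_i=2v_iv_i^*-I$, so
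$$
S_i\dot S_i=2(v_i\dot v_i^*-\dot v_iv_i^*).
$$
This matrix is skew-Hermitian. Its product with $\sqrt{-1}$ is Hermitian, with extreme eigenvalues $\pm2\rho_i$. Because $S_i(t)$ is unitary, at $z=t+\sqrt{-1}\,y$ with $y\downarrow0$ we have
$$
\|S_i(z)\|_2=\big\|I+\sqrt{-1}\,yS_i\dot S_i\big\|_2+O(y^2)=1+2y\rho_i+O(y^2).
$$
Hence $u(z)=2y\sum_i\rho_i+O(y^2)$. On the other hand,
$$
-\log|\Phi(z)|=\frac12\sum_k\log\Big(1+\frac{4y\operatorname{Im}z_k}{|z-z_k|^2}\Big)=2y\sum_k\frac{\operatorname{Im}z_k}{|t-z_k|^2}+O(y^2).
$$
Substitute these expansions into (2.7), divide by $2y$, and let $y\to0$. ∎

### 2.4. The Length of the Path

Write $\angle azb\in[0,\pi]$ for the angle that the real interval $[a,b]$ subtends at the complex point $z$.

**Theorem 2.3.** *If $a<b$ and $D(a)D(b)\ne0$, then for every level $p$,*

$$
L_p(H;[a,b])\le\frac14\sum_{D(z)=0}\angle azb,\tag{2.8}
$$

*where the sum is over all exceptional points, real and complex. Consequently, $L_p(H;\mathbf R)\le\frac\pi4\deg D$.*

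*Proof.* Suppose first that no exceptional point is real. The integral over $[a,b]$ of the $k$th term of (2.4) is $\angle az_kb$, which equals $\angle a\bar z_kb$. Lemma 2.1 then gives (2.8).

In general, choose $E\to0$ so that $H+E$ has no real exceptional point. The perturbed discriminants have bounded degree. By Hurwitz's theorem, their zeros tend to the zeros of $D$ with the correct multiplicities, apart from any that tend to infinity. The function $z\mapsto\angle azb$ is continuous away from $a$ and $b$, and it tends to zero at infinity. So the right side of (2.8) converges, as does each sum in (2.1). The last assertion holds because each angle is at most $\pi$. ∎

**Corollary 2.4.** *If $A$ and $B$ are Hermitian and $\operatorname{rank}B\le r$, then for every level $p$,*

$$
L_p(A+tB;\mathbf R)\le\frac\pi2N(n,r).\tag{2.9}
$$

*If the eigenvalues are simple for all real $t$, then the canonical length of the path $Y(t)$ on $V_{n,p}$ obeys the same bound.*

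*Proof 1.* After perturbing $A$, we may assume that the eigenvalues are simple for all real $t$. All of them are $O(|t|)$ as $t\to\infty$, and by Weyl's inequalities at least $n-r$ of them lie in $[\lambda_{\min}(A),\lambda_{\max}(A)]$. Thus $\deg D\le2N(n,r)$, and Theorem 2.3 applies. The Stiefel bound follows in the same way from Lemma 2.1 and (2.4). ∎

For real matrices, the bound over the whole line also follows from a counting argument.

*Proof 2 (real case).* Assume again that the eigenvalues are simple, and put $H=A+tB$. For a unit vector $x$, the polynomial $\kappa_x(t)=\det(x,Hx,\dots,H^{n-1}x)$ satisfies $\kappa_x^2=D\prod_i(x^Tv_i)^2$. It therefore has degree at most $N(n,r)$, and it is nonzero for almost every $x$. So the $n$ spherical curves $v_i(t)$ together meet almost every hyperplane $x^\perp$ at most $N(n,r)$ times. By Crofton's formula, the length of a spherical curve is $\pi$ times its mean number of such intersections. Hence $\int\sum_i\rho_i\,dt\le\pi N(n,r)$, and Lemma 2.1 applies. ∎

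## 3. Extremal Pencils

Corollary 2.4 uses every exceptional point, whereas $\mathcal Y_p$ responds only to rotations that mix the first $p$ eigenvectors with the others. One might therefore expect the bound to be wasteful at any single level. In this section we show that all of the rotation can occur across one level. All matrices are now real.

Fix $0<\epsilon<\pi/2$. An *$\epsilon$-turn at level $p$* is an interval $[s,s']$ with regular endpoints such that
$$
\big\|\theta\big(\mathcal Y_p(s),\mathcal Y_p(s')\big)\big\|_\infty>\frac\pi2-\epsilon.
$$
A pencil with $m$ nonoverlapping $\epsilon$-turns has $L_p\ge m(\pi/2-\epsilon)$. Any finite collection of $\epsilon$-turns survives a sufficiently small perturbation of the pencil.

### 3.1. Arrowhead Matrices

Call nonzero real numbers $\mu_1,\dots,\mu_m$ *$K$-graded* if $|\mu_{j+1}|>K^4|\mu_j|$ for $1\le j<m$. Their signs are unrestricted.

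**Lemma 3.1.** *Given $m$ and $\epsilon$, the following holds for all sufficiently large $K$. For every $K$-graded $\mu_1,\dots,\mu_m$, there is a vector $c\in\mathbf R^m$ such that the pencil*
$$
M(x)=\begin{pmatrix}\operatorname{diag}(\mu_1,\dots,\mu_m)&c\\ c^T&x\end{pmatrix},\qquad x\in\mathbf R,
$$
*has $m$ nonoverlapping $\epsilon$-turns at the level $q=1+\#\{i\ge2:\mu_i>0\}$.*

*Proof.* Constants implied by $O(\cdot)$ depend only on $m$. Put
$$
h_j=K^{3+j-m}|\mu_m|,\qquad c_j=\sqrt{h_j|\mu_j|},\qquad s_j=K|\mu_j|,\qquad w_j=c_j/s_j .
$$
The grading gives
$$
\frac{c_j}{c_{j+1}}\le K^{-5/2},\qquad \frac{c_{j+1}}{|\mu_{j+1}|}\le K^{-3/2}\frac{c_j}{|\mu_j|},\qquad \frac{c_m}{|\mu_m|}=K^{3/2}.
$$
Since $c_j/|\mu_j|=Kw_j$, each of the numbers

$$
\frac{c_i}{s_j}\ \ (i<j),\qquad \frac{c_i}{|\mu_i|}\ \ (i>j),\qquad 1\tag{3.1}
$$

is at most $K^{-1/2}w_j$.

We use the standard secular equation [10]. For $\lambda$ different from all the $\mu_i$, let
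$$
g(\lambda)=\lambda-\sum_i\frac{c_i^2}{\lambda-\mu_i},\qquad y(\lambda)=\Big(\frac{c_1}{\lambda-\mu_1},\dots,\frac{c_m}{\lambda-\mu_m},1\Big)^T .
$$
Then $M(g(\lambda))\,y(\lambda)=\lambda y(\lambda)$. The $\mu_i$ are distinct and the $c_i$ are nonzero, so the eigenvalues of every $M(x)$ strictly interlace the $\mu_i$. Thus they are simple, and $\lambda$ occupies position $1+\#\{i:\mu_i>\lambda\}$ in decreasing order.

We claim that the interval $I_j$ with endpoints $g(s_j)$ and $g(-s_j)$ is an $\epsilon$-turn. Let $\lambda=\pm s_j$. Then $|\lambda-\mu_i|$ equals $s_j(1+O(1/K))$ for $i\le j$, and it equals $|\mu_i|(1+O(1/K))$ for $i>j$. By (3.1), the lines spanned by $y(s_j)$ and $y(-s_j)$ both make an angle $O(K^{-1/2})$ with the $j$th coordinate axis.

Let $n_j=\#\{i>j:\mu_i>0\}$, so that $q=1+n_1$ and $n_j\le n_1\le n_j+j-1$. The eigenvalue $s_j$ occupies position $1+n_j\le q$. The eigenvalue $-s_j$ occupies position $1+j+n_j>q$. Hence
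$$
y(s_j)\in\mathcal Y_q\big(g(s_j)\big),\qquad y(-s_j)\perp\mathcal Y_q\big(g(-s_j)\big).
$$
The two vectors are nearly parallel, so the largest principal angle between these subspaces is $\pi/2-O(K^{-1/2})$. This proves the claim.

It remains to separate the intervals. Let $x_j=\sum_{i>j}c_i^2/\mu_i=\sum_{i>j}\operatorname{sign}(\mu_i)h_i$. For $\lambda=\pm s_j$,
$$
g(\lambda)-x_j=\lambda-\sum_{i\le j}\frac{c_i^2}{\lambda-\mu_i}-\sum_{i>j}\frac{\lambda c_i^2}{\mu_i(\lambda-\mu_i)} .
$$
By (3.1), every term on the right is $O(s_jw_j^2)=O(h_j/K)$. Thus $I_j$ lies within $O(h_j/K)$ of $x_j$. For $j<l$ and $K\ge3$,
$$
|x_j-x_l|\ge h_l-\sum_{i<l}h_i\ge h_l/2 .
$$
So the intervals are disjoint when $K$ is large. ∎

### 3.2. Updates of Rank $r$

The pencil of Lemma 3.1 has a direction of rank one and makes $N(m+1,1)=m$ turns. To reach rank $r$, we nest $r$ such pencils and run them on widely separated time scales. After each one finishes, it sends an eigenvalue toward $+\infty$ or $-\infty$. Alternating between the two directions keeps all of the turns at the same level.

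**Theorem 3.2.** *Let $r\le2\min(p,n-p)$. For every $\epsilon$, there are real symmetric $A$ and $B$, with $\operatorname{rank}B=r$, such that $A+tB$ has simple eigenvalues for all real $t$ and has $N(n,r)$ nonoverlapping $\epsilon$-turns at level $p$ in $(0,1)$. Hence*

$$
\sup_{\operatorname{rank}B\le r}L_p(A+tB;[0,1])=\sup_{\operatorname{rank}B\le r}L_p(A+tB;\mathbf R)=\frac\pi2N(n,r),\tag{3.2}
$$

*where the suprema are over $A$ and $B$. If $r=1$, then $B$ may be taken positive semidefinite. The Stiefel bound of Corollary 2.4 is the exact supremum whenever $r\le2p$.*

*Proof.* Put $n_0=n-r$. Choose signs $\sigma_1,\dots,\sigma_n\in\{\pm1\}$ whose last $r$ terms alternate, and define
$$
q_k=1+\#\{i:2\le i\le k-1,\ \sigma_i=+1\}.
$$
The $n_0-1$ signs $\sigma_2,\dots,\sigma_{n_0}$ are free. Among $\sigma_{n_0+1},\dots,\sigma_{n-1}$, the number of plus signs can be either $\lfloor(r-1)/2\rfloor$ or $\lceil(r-1)/2\rceil$. So $q_n$ can take every value from $\lceil r/2\rceil$ to $n-\lceil r/2\rceil$, and we arrange that $q_n=p$. Take $K$ large enough for Lemma 3.1 to hold for all $m<n$.

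> **Construction of an Extremal Pencil**
>
> - Let $A_{n_0}$ be diagonal, with $K$-graded entries of signs $\sigma_1,\dots,\sigma_{n_0}$. Let $B_{n_0}=0$.
> - For $k=n_0+1,\dots,n$:
>   - Apply Lemma 3.1 in an eigenbasis of $A_{k-1}$. This gives a vector $c$ such that $M_k(x)=\begin{pmatrix}A_{k-1}&c\\ c^T&x\end{pmatrix}$ has $k-1$ nonoverlapping $\epsilon$-turns at level $q_k$.
>   - Choose $\delta$ large, with these turns inside $(-\delta,\delta)$, and set $A_k=M_k(\sigma_k\delta)$.
>   - Then choose $\beta$ large and set $B_k=B_{k-1}\oplus(-\sigma_k\beta)$.

We show by induction that $\delta$ and $\beta$ can be chosen so that the following hold.

(a) The eigenvalues of $A_k$, in order of increasing modulus, are $K$-graded with signs $\sigma_1,\dots,\sigma_k$.

(b) For $k>n_0$, the pencil $A_k+tB_k$ has $\sum_{j=n_0+1}^k(j-1)$ nonoverlapping $\epsilon$-turns at level $q_k$ in $t>0$.

We use one elementary limit. For fixed $X$ and $c$, as $|x|\to\infty$, an orthogonal similarity that is $O(1/|x|)$ from the identity takes $\begin{pmatrix}X&c\\ c^T&x\end{pmatrix}$ to $(X\oplus x)+O(1/|x|)$. Taking $X=A_{k-1}$ proves (a) for large $\delta$, because the grading inequalities are strict.

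For (b), consider first the times $t=\tau/\beta$ with $0<\tau<2\delta$. As $\beta\to\infty$,
$$
A_k+(\tau/\beta)B_k\longrightarrow M_k\big(\sigma_k(\delta-\tau)\big).
$$
So for large $\beta$ there are $k-1$ turns at level $q_k$ in $(0,2\delta/\beta)$. This proves (b) when $k=n_0+1$.

Now let $k>n_0+1$, and fix an endpoint $t>0$ of one of the turns of $A_{k-1}+tB_{k-1}$. Let $\mathcal Z$ be the principal subspace of that matrix at level $q_{k-1}$. As $\beta\to\infty$, one eigenvalue of $A_k+tB_k$ tends to $-\sigma_k\infty$, and its eigenvector tends to $e_k$. The others tend to the eigenvalues of $A_{k-1}+tB_{k-1}$. There are two cases.

- If $\sigma_k=-1$, then the escaping eigenvalue is the largest. Here $\sigma_{k-1}=+1$, so $q_k=q_{k-1}+1$, and $\mathcal Y_{q_k}(t)\to\mathcal Z\oplus\operatorname{span}(e_k)$.
- If $\sigma_k=+1$, then the escaping eigenvalue is the smallest. Here $\sigma_{k-1}=-1$, so $q_k=q_{k-1}$, and $\mathcal Y_{q_k}(t)\to\mathcal Z$.

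In both cases the earlier turns persist at level $q_k$ for large $\beta$, and they lie to the right of $2\delta/\beta$. This proves (b).

The matrix $B_n$ has rank $r$, and the number of turns is $\sum_{j=n-r+1}^n(j-1)=N(n,r)$. Rescale $B_n$ to bring the turns into $(0,1)$, and perturb $A_n$ to remove any real exceptional points. Letting $\epsilon\to0$ and using Corollary 2.4 gives (3.2). When $r=1$, the sign $\sigma_n$ is unconstrained, and $\sigma_n=-1$ makes $B$ positive semidefinite.

Finally, suppose only that $r\le2p$. The construction applies at the level $q=\lceil r/2\rceil\le p$. By (2.2), the canonical speed on $V_{n,p}$ is at least the speed of $\mathcal Y_q$ on $G_{n,q}$. ∎

### 3.3. The Remaining Ranks

When $r>2\min(p,n-p)$, there are too few eigenvalues on one side of level $p$ for the signs to alternate. We then use two nearly identical pencils and make them compete for the last place in $\mathcal Y_p$. The next lemma supplies enough perturbations to do this. The independence of adjugate entries on which it rests is classical for smooth determinantal curves [8].

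**Lemma 3.3.** *Let $1\le s\le d-1$, and let $B_0=\operatorname{diag}(1,2,\dots,s,0,\dots,0)$ have order $d$. There is a real symmetric $A_0$ such that $A_0+tB_0$ has simple eigenvalues for all real $t$, and such that for each $q$ the functions*
$$
t\mapsto v_q(t)^TEv_q(t),\qquad E=E^T,
$$
*span a space of dimension at least $d+N(d,s)$.*

*Proof.* Let $\beta_i$ be the diagonal entries of $B_0$. Choose distinct numbers $a_i$ so that the $N(d,s)$ crossings of the lines $\lambda=a_i+\beta_it$ occur at different times. Put $f_i=\lambda-a_i-\beta_it$. The $d+N(d,s)$ polynomials
$$
\prod_{k\ne i}f_k\quad(1\le i\le d),\qquad \prod_{k\ne i,j}f_k\quad(i<j,\ \beta_i\ne\beta_j)
$$
are linearly independent. To see this, evaluate a linear relation at the crossing of lines $i$ and $j$, which isolates the coefficient of the $(i,j)$ product. Then restrict what remains to line $i$.

Take $A_0=\operatorname{diag}(a_i)+\eta C$, where $C$ has zeros on the diagonal and ones elsewhere. As $\eta\to0$, the diagonal entries of $\operatorname{adj}(\lambda I-A_0-tB_0)$ tend to the first products. The off-diagonal entries, divided by $\eta$, tend to the second. So for small $\eta\neq0$ the entries span a space of dimension at least $d+N(d,s)$. A further small perturbation preserves this and removes the real exceptional points.

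We next show that $\chi(t,\lambda)=\det(\lambda I-A_0-tB_0)$ is irreducible over $\mathbf R(t)$ when $A_0$ is close enough to $\operatorname{diag}(a_i)$. By Gauss's lemma, a proper factor could be taken in $\mathbf R[t,\lambda]$ and monic in $\lambda$. Since the eigenvalues never meet, its roots would be $\{\lambda_i(t):i\in J\}$ for a fixed nonempty proper subset $J$. Then $\sum_{i\in J}\lambda_i(t)$ would be a polynomial of at most linear growth, and hence affine.

For the diagonal pencil, no such sum is affine. Indeed, $J$ contains exactly one of some consecutive pair $i,i+1$. The line of greatest slope moves from the last position to the first, so at some time it passes from position $i+1$ to position $i$. No other crossing occurs at that time, and the sum has a corner. Failure to be affine is detected at three values of $t$, and there are finitely many sets $J$. So it persists for all nearby $A_0$, and $\chi$ is irreducible.

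Now let $G_E(t,\lambda)=\operatorname{tr}\big(E\operatorname{adj}(\lambda I-A_0-tB_0)\big)$. Then
$$
G_E(t,\lambda_q(t))=\partial_\lambda\chi(t,\lambda_q(t))\;v_q(t)^TEv_q(t).
$$
If $v_q^TEv_q\equiv0$, then $G_E$ and $\chi$ have a common root for every real $t$, and hence a common factor. Since $\chi$ is irreducible and $\deg_\lambda G_E<d$, this forces $G_E=0$. So the functions $v_q^TEv_q$ span a space of dimension at least that of the polynomials $G_E$. ∎

**Theorem 3.4.** *For all $1\le p,r\le n-1$ and every $\epsilon$, there is a real symmetric pencil $A+tB$, with $B$ positive semidefinite of rank at most $r$, that has at least $N(n,r)/5$ nonoverlapping $\epsilon$-turns at level $p$. Thus the suprema in (3.2) always lie between $\frac\pi{10}N(n,r)$ and $\frac\pi2N(n,r)$.*

*Proof.* Write $N=N(n,r)$. If $N\le5(n-1)$, use the rank one case of Theorem 3.2. Otherwise $n\ge11$ and $r\ge6$. We may assume that $p\le n/2$, since replacing $A$ by $-A$ reverses time and interchanges levels $p$ and $n-p$. Put
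$$
d=\lfloor(n-1)/2\rfloor,\qquad s=\min(\lfloor r/2\rfloor,d-1),\qquad q=\lceil p/2\rceil,\qquad m=d+N(d,s).
$$

Any $m$ independent functions have a nonsingular evaluation matrix at some $m$ points. So Lemma 3.3 gives times $t_1<\dots<t_m$ and a symmetric $E$ with $v_q(t_j)^TEv_q(t_j)=(-1)^j$. For small $\delta>0$, consider
$$
(A_0+tB_0)\oplus(A_0+\delta E+tB_0).
$$
At $t_j$, the $q$th eigenvalues of the two blocks differ by $(-1)^j\delta+O(\delta^2)$. Hence $\mathcal Y_{2q-1}(t_j)$ takes $q$ dimensions from one block and $q-1$ from the other, and the blocks exchange roles as $j$ increases. Counting dimensions in one block shows that $\mathcal Y_{2q-1}(t_j)$ contains a unit vector orthogonal to $\mathcal Y_{2q-1}(t_{j+1})$. This gives $m-1$ turns.

If $p$ is even, append one constant eigenvalue that lies above all the others at $t_1,\dots,t_m$. Fill the matrix out to order $n$ with constant eigenvalues that lie below all the others at these times. The turns are now at level $p$.

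It remains to count them. We have $n\le2d+2$. If $s=\lfloor r/2\rfloor$, then
$$
4(m-1)-N\ge4(m-1)-N(2d+2,2s+1)=2d-3s-5\ge-d-2 .
$$
If $s=d-1$, then
$$
4(m-1)-N\ge2d(d+1)-4-\binom{2d+2}2=-d-5 .
$$
Since $d+5\le n-1<N/5$, both cases give $m-1>N/5$. An affine change of $t$ places the turns in $(0,1)$. ∎

## 4. Applications and Related Work

### 4.1. Perturbation Bounds without Gaps

The classical estimates for the rotation of an invariant subspace are those of Davis and Kahan [5]. In differential form they bound the speed by $\|B\|_F/(\lambda_p-\lambda_{p+1})$. For the example of §2.2 with $z_1=i\eta$, the integral of this bound over $[-1,1]$ grows like $\log(1/\eta)$, although the true length stays below $\pi/2$.

The length of an eigenvector path is also a measure of cost in adiabatic quantum computation [1], and the closest earlier bounds that we know come from that subject. Chiang, Xu, and Somma [3] obtain a bound of order $(\|B\|_2/\text{gap})^{1/2}$ for the extreme eigenvector along a segment. Han and Choi [11] bound the length of the ground subspace path in terms of the gap profile. Those estimates are the useful ones when the dimension is enormous and the gap is moderate. The bound (2.9) applies at every level and does not deteriorate as the gap closes.

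Bounding the length of an algebraic curve through Crofton's formula, as in Proof 2 of Corollary 2.4, is a familiar device; see [6] for its use on the central path. The local bound (2.4) and the sharpness at a single level require the other arguments above.

Theorem 2.3, in its $\nu=1$ form, is itself a perturbation theorem. If $A$ and $A+B$ have simple eigenvalues, then the sum of the principal angles between their principal subspaces is at most one quarter of the total angle that $[0,1]$ subtends at the exceptional points of $A+tB$.

### 4.2. Coordinate Singularities

The association between avoided crossings and nearby exceptional points is well known in physics [12]. Theorem 2.2 makes it quantitative without a two-level approximation. If the eigenvector speeds at $t$ have sum $R>0$, then one term of (2.4) is at least $R/m$. So some exceptional point lies in the closed disk of diameter $m/R$ that touches the real axis from above at $t$. Fast rotation therefore always has a nearby complex singularity behind it, which extends the polar coordinate picture of [9, §4.2] to every dimension.

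Our proof compares a function with a Blaschke product and differentiates at the boundary. This is the usual route to Bernstein inequalities for rational functions; see [2] for sharp inequalities of that kind. The new ingredient is the function $u$, which is single-valued although the individual eigenvectors are not.

### 4.3. Subspace Tracking

A tracking method maintains an estimate of $\mathcal Y_p(t)$ as the matrix changes [4], [9, §4.7]. Our results determine how often that estimate must be revised in the worst case. They do not address the arithmetic cost of a revision.

**Corollary 4.1.** *Let $0<\gamma<\pi/4$ and $N=N(n,r)$. Consider pencils with $\operatorname{rank}B\le r$ and with simple eigenvalues for all real $t$. Each has a piecewise constant estimate of $\mathcal Y_p(t)$ that has arc length error at most $\gamma$ and changes fewer than $N\pi/(4\gamma)$ times. If $r\le2\min(p,n-p)$, then for some such pencil every estimate of this kind changes at least $N\big(\pi/(4\gamma)-1\big)$ times.*

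*Proof.* The path has length at most $N\pi/2$. Cut it into arcs of length at most $2\gamma$, and use their midpoints.

For the converse, take a pencil from Theorem 3.2. If an estimate changes $k$ times in the interior of an $\epsilon$-turn, then continuity of the path and the triangle inequality give $2\gamma(k+1)>\pi/2-\epsilon$. Since $k$ is an integer, this implies $k+1\ge\pi/(4\gamma)$ once $\epsilon$ is small enough. Now add over the $N$ turns. ∎

The rank one case is the covariance update $R+txx^T$ with $0\le t\le1$. We may take $R$ positive definite by adding a multiple of the identity. For every $p$, the principal subspace can travel a distance arbitrarily close to $(n-1)\pi/2$ during this single update, and it can travel no farther.

### 4.4. Levels in Arrangements of Lines

If $A$ and $B$ commute, the eigenvalues are $n$ lines in the $(t,\lambda)$-plane. For lines in general position, $\mathcal Y_p$ jumps through a right angle whenever the $p$th and $(p+1)$st lines cross, and it is constant otherwise. Our question then becomes the $k$-level problem of combinatorial geometry. The number of these crossings is $O(np^{1/3})$ by a theorem of Dey [7], and it is at most $n-1$ for $p=1$.

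Noncommuting pencils behave very differently. At the middle level, lines can use only $O(n^{4/3})$ of their $\binom n2$ crossings, whereas the pencils of Theorem 3.2 make all $\binom n2$ quarter turns. At the top level, Theorem 3.4 gives order $n^2$ in place of $n$. The nested grading in §3.2 was suggested by Speyer's degeneration of determinantal curves to honeycombs [16], although we use none of that theory.

### 4.5. Matrix Polynomials

If $H$ has degree $k$, then $\deg D\le kn(n-1)$. Theorem 2.3, applied after a perturbation if $D\equiv0$, gives
$$
L_p(H;\mathbf R)\le\frac\pi4\,kn(n-1).
$$
For $p=\lfloor n/2\rfloor$ this is again the exact supremum. Take the pencil of Theorem 3.2 with $r=n-1$, and replace $t$ by $(1+T_k(t))/2$, where $T_k$ is the Chebyshev polynomial. The resulting family traverses the extremal segment $k$ times.

## 5. Conclusions

The speed of an invariant subspace along a line of matrices can be arbitrarily large, but the distance it travels is bounded in terms of the dimension and the rank of the direction. Each conjugate pair of exceptional points accounts for at most one quarter turn, and its Poisson kernel limits how that turn is spread along the line.

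When $r\le2\min(p,n-p)$, a single subspace can collect all $N(n,r)$ quarter turns, so the worst case is known exactly. This includes updates of rank one or two at every level, and arbitrary lines at the middle level. For larger $r$ we have found the worst case only to within a factor of five. The first case that our construction leaves open is the top eigenvector of a general 4-by-4 pencil.
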